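# AN APPROXIMATION SCHEME FOR THE REVERSE SELECTIVE CENTER LOCATION PROBLEM WITH EXACT DISTANCE BOUNDS ON NETWORKS OF BOUNDED TREEWIDTH

Claude

*Autonomous unpublished manuscript*

**Abstract:** The objective-bounded reverse selective center problem asks for a cheapest reduction of the edge lengths that brings all customers within a given distance of a facility. We give a polynomial-time approximation scheme for this problem on networks of any fixed treewidth. The distance bounds are met exactly, and the lengths may be arbitrary integers written in binary. The cost may be the sum-type Hamming distance or, more generally, an $\ell_q$ norm ($q$ a fixed integer) or an ordered norm of fixed and linear edge charges. The exponent of the running time is linear in $1/\varepsilon$. Under the Exponential Time Hypothesis this is best possible, already for unit Hamming costs and treewidth two. The main tool is a set of polynomially many candidate distances that suffices for every solution once its budget is raised by the factor $1+\varepsilon$. For fixed treewidth, the method also applies to median and covering objectives with finitely many upgrades per edge, and to Steiner trees with an exact bound on depth or diameter.

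**Keywords:** Center Location Problems, Reverse Optimization, Treewidth, Approximation Schemes, Shallow-Light Trees.

**MSC:** 90C27; 90B80; 90C35; 68W25.

## 1. INTRODUCTION

Center location models describe services, such as emergency stations, whose quality is judged by the most distant customer. When the facility already exists and cannot be moved, the service can still be improved by shortening the links of the network. This leads to two reverse location problems:

a) *Budget-constrained problem:* spend a given budget so that the largest distance from the facility to a customer becomes as small as possible.

b) *Objective-bounded problem:* bring every customer within a prescribed distance at minimum cost.

In the second problem it matters that the prescribed distance is met exactly. If a service standard calls for an improvement of one percent, an algorithm that may miss the standard by slightly more than one percent is allowed to do nothing.

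In 1994, Berman et al. [2] showed that the reverse 1-center problem is $\mathcal{NP}$-hard on general networks. Zhang et al. [18] solved it on trees under the rectilinear norm. Later, Zhang et al. [19] proved a logarithmic inapproximability bound for the objective-bounded problem on general networks under that norm. Etemad and Alizadeh [9] studied the selective version, in which only some vertices are customers. On trees they gave polynomial algorithms for the Chebyshev norm and the bottleneck-type Hamming distance, and proved $\mathcal{NP}$-hardness for the sum-type Hamming distance. They proposed two further directions: other networks, such as cacti, cycles, wheels and unicyclic graphs, and other cost norms. All the networks named there have treewidth at most three.

Concerning approximation, the Hamming model contains the shallow-light Steiner tree problem, for which most algorithms relax the distance bound. See Chimani and Spoerhase [8] for general digraphs, and Chekuri and Jain [7] and Hershkowitz et al. [12] for recent bicriteria results on planar networks. For a single customer, Hassin's scheme [11] respects the bound. For bounded treewidth, the closest work is that of Marathe et al. [15], who combine dynamic programming with scaling. Scaling the lengths preserves the budget but loses a factor $1+\varepsilon$ in the distances. Table 2 of [15] also lists a fully polynomial scheme for spanning trees with an exactly respected diameter bound. For lengths written in binary, that entry cannot hold unless $\mathcal P=\mathcal{NP}$ (Remark 3.2). We know of no other approximation scheme with exact bounds, even for series-parallel networks.

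In this paper, we prove the following for instances of encoding length $|I|$ and treewidth at most $w$, where $w\geqslant2$.

(i) Under the sum-type Hamming distance, a solution that meets all distance bounds and costs at most $1+\varepsilon$ times the optimum can be found in time $|I|^{O(w^3\log w/\varepsilon)}$ (Theorem 3.9).

(ii) Under the Exponential Time Hypothesis (ETH), time $f(\varepsilon)|I|^{o(1/\varepsilon)}$ is impossible, even for $w=2$ and unit costs (Theorem 3.1).

(iii) For fixed $w$, there are also approximation schemes for $\ell_q$ norms with fixed integer $q$, for ordered norms, and for Steiner trees of bounded depth or diameter (Theorems 4.1 and 4.2).

Result (i) follows from a statement that is not tied to the center objective (Theorem 3.8). Suppose that each edge has a finite list of upgrades with additive costs, that up to $p$ facilities may be chosen, and that the objective is a sum of nondecreasing functions of the customer distances. Then $1+\varepsilon$ times the budget suffices to match the exact optimal objective value within the same running time. This covers median objectives, and covering objectives like that of [1].

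The difficulty is that a vertex can have exponentially many relevant distances, none of which may be rounded up. We decompose the network hierarchically and associate with each piece of an optimal solution a shortcut, whose price is controlled by the cost of that part of the solution. Buying a shortcut creates room for rounding at all vertices behind it. All shortcuts together cost $O(w\log|I|)$ times the budget. A coloring argument selects some of them, at $\varepsilon$ times the budget, so that every distance has only $O(w\log|I|/\varepsilon)$ pieces that cannot be rounded. For fixed $w$, each of these pieces takes a constant number of bits to describe.

Treating a few large items exactly goes back to approximation schemes for multidimensional knapsack [10]. Storing constant information per level of a shallow tree decomposition was used for group Steiner trees in [6].

The paper is arranged as follows. Section 2 defines the models. Section 3 contains the lower bound and the approximation scheme. Section 4 treats other norms and the tree design problems, and Section 5 concludes.

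## 2. PROBLEM DEFINITION AND PRELIMINARIES

Let $G=(V,E)$ be a connected network with $n\geqslant3$ vertices, a facility $s$ and customers $\mathcal V_c\subseteq V$. The length $\ell(e)$ of an edge may be reduced by an amount $y(e)$ up to a bound $u^y(e)\leqslant\ell(e)$. Increasing a length is never useful. Write $d_{\ell-y}$ for distances under the new lengths. The objective-bounded reverse selective center problem, $\mathrm{RSCP_{o-b}}$, is

$$\begin{aligned}&\text{minimize}&&\mathcal G(\mathbf y)\\&\text{subject to}&&d_{\ell-y}(s,v)\leqslant\lambda_v&&\forall v\in\mathcal V_c,\\&&&0\leqslant y(e)\leqslant u^y(e)&&\forall e\in E.\end{aligned}$$

In [9], all $\lambda_v$ equal one number $\lambda$. The data are nonnegative integers in binary. We assume that the instance is feasible, which is tested by taking $y=u^y$. Under the sum-type Hamming distance,

$$\mathcal G(\mathbf y)=\sum_{e\in E}\hat d(e)\,\mathcal H(y(e),0),$$

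where $\mathcal H(y,0)$ is $1$ for $y\neq0$ and $0$ otherwise.

We shall work with a more general *upgrading model*. It consists of a directed graph $(V,A)$ with $n\geqslant3$ vertices, candidate sites $\mathcal V_f\subseteq V$ and a number $p\leqslant n$. Parallel arcs are allowed, and the underlying undirected graph is connected and has treewidth at most $w$. Each arc $a$ has a cost $c(a)$ and a length $\ell(a)$, both nonnegative integers.

A *plan* $F$ is a family of at most $p$ vertex-disjoint out-trees with roots in $\mathcal V_f$. Its cost $c(F)$ is the total cost of its arcs. For a vertex $v$ of $F$, let $P_v$ be the path from its root to $v$, and let $\delta_F(v)$ be the length of $P_v$. For other vertices put $\delta_F(v)=\infty$. The objective value is

$$\Phi(F)=\sum_{v\in V}\varphi_v(\delta_F(v)),$$

where each $\varphi_v:\{0,1,\dots,\infty\}\to\mathbb Q$ is nondecreasing and can be evaluated in polynomial time.

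**Lemma 2.1.** *Consider* $\mathrm{RSCP_{o-b}}$ *where every edge has a finite list of admissible reductions with given costs, including one of cost zero, and the costs are added. This problem is equivalent to finding a cheapest plan with $\Phi(F)\leqslant0$ in an upgrading model of the same treewidth.*

*Proof.* Represent each admissible reduction by two opposite arcs with its cost and the resulting length. Take $\mathcal V_f=\{s\}$ and $p=1$. Let $\varphi_v(x)=1$ if $v\in\mathcal V_c$ and $x>\lambda_v$, and $\varphi_v(x)=0$ otherwise. A shortest path tree of a feasibly modified network is a plan with $\Phi=0$ and no greater cost. Conversely, a plan uses at most one arc for each edge. If $\Phi=0$, choosing the zero-cost reduction on all unused edges gives a feasible modification of the same cost. □

Under the sum-type Hamming distance, the two reductions $0$ and $u^y(e)$ suffice.

For an arc set $X$ with $|X|\geqslant2$, the *boundary* $\partial X$ consists of the vertices incident with both $X$ and $A\setminus X$. The boundary of a single arc consists of its two ends. Put $b=3w+3$.

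**Lemma 2.2.** *In time $|I|^{O(w^3)}$ one can construct a rooted binary tree, called the hierarchy, with $h=O(\log|A|)$ levels and the following properties. Its nodes are arc sets, its root is $A$, and its leaves are the single arcs. Every other node is the disjoint union of its two children, and every node $X$ has $|\partial X|\leqslant b$.*

*Proof.* A tree decomposition of width $w$ can be found in time $2^{O(w^3)}n$ [3]. It can be transformed into a rooted binary one of depth $O(\log n)$ and width at most $3w+2$ [4]. Assign each arc to one bag containing its ends.

At a bag, split the arcs assigned to its subtree into those assigned to the bag itself and the rest. Split the rest between the subtrees of the children. Split the arcs of the bag itself by repeated halving. The boundary of each of these sets lies in a bag. Discarding empty sets and suppressing nodes with one child gives the hierarchy. □

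A *top set* is a nonempty set $\mathcal A$ of non-leaf nodes that contains all ancestors of its members. Its *frontier* consists of the nodes outside $\mathcal A$ whose parent lies in $\mathcal A$. The frontier has $|\mathcal A|+1$ nodes, and they partition $A$.

## 3. THE PROBLEM UNDER THE SUM-TYPE HAMMING DISTANCE

We first determine how fast an approximation scheme could be. We then construct one whose exponent has this order in $1/\varepsilon$.

### 3.1. A lower bound on the running time

ETH implies that, for some $\eta>0$, Subset Sum with $M$ numbers of $O(M)$ bits cannot be solved in time $O(2^{\eta M})$. This follows from the sparsification lemma [13] and the standard reduction from 3-SAT. The proof below groups the numbers as in lower bounds for $k$-SUM [17]. It expresses an equation by two inequalities, as is done for two-dimensional knapsack [14].

**Theorem 3.1.** *Consider* $\mathrm{RSCP_{o-b}}$ *under the sum-type Hamming distance, with unit costs and a common bound $\lambda$, on networks of treewidth at most two. Unless ETH fails, it has no approximation scheme with running time $f(\varepsilon)|I|^{o(1/\varepsilon)}$, for any function $f$. Unless $\mathcal P=\mathcal{NP}$, it has no fully polynomial approximation scheme.*

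*Proof.* Take a Subset Sum instance with $M$ positive numbers of total $U$ and target $\tau\leqslant U$. Divide the numbers into $r$ groups of size at most $\lceil M/r\rceil$. Put $q=2^{\lceil M/r\rceil}$, and list all subset sums of group $i$, with repetitions if necessary, as $x_{i,1}\leqslant\dots\leqslant x_{i,q}$. Let

$$m=rq,\qquad K_i=U(4m)^i,\qquad\Lambda=2K_{2r},\qquad\lambda=4m\Lambda.$$

Take a path $s=v_0,v_1,\dots,v_{2m}$ with edges $e_t=v_{t-1}v_t$ of length $\Lambda$. Divide it into $2r$ consecutive blocks of $q$ edges. For $t=(i-1)q+j$ with $1\leqslant i\leqslant r$ and $1\leqslant j\leqslant q$, set

$$u^y(e_t)=K_i+x_{i,j},\qquad u^y(e_{2m+1-t})=K_{2r+1-i}+2(U-x_{i,j}).$$

Call $j$ the *index* of both edges. For every $i\leqslant2r$, the bounds of all edges before block $i$ add up to less than $K_i$.

Giving a customer the *test* $(t,g)$ means joining it to $v_t$ by an edge of length $\lambda-t\Lambda+g$ and modification bound zero. Such edges have length at least $2m\Lambda$, so they do not affect the distances from $s$ to the path vertices. Hence a customer is within $\lambda$ exactly if, for one of its tests $(t,g)$, the edges $e_1,\dots,e_t$ are reduced by at least $g$ in total. We create:

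1. for each $i\leqslant2r$, a customer with the test $(iq,K_i)$;
2. for each $t=(i-1)q+j$ with $i\leqslant r$ and $1\leqslant j<q$, a customer with the two tests $(t,K_i)$ and $(2m-t,K_{2r+1-i})$;
3. one customer with the test $(m,\sum_{i\leqslant r}K_i+\tau)$ and one with the test $(2m,\sum_{i\leqslant2r}K_i+2rU-\tau)$.

The network is a path with nested subdivided chords and pendant vertices, so its treewidth is at most two.

The customers of type 1 force a modified edge in every block. A feasible solution of cost at most $2r$ therefore modifies exactly one edge per block, and we may assume that these edges are reduced fully. Let $j_i$ and $j_i'$ be the indices chosen in blocks $i$ and $2r+1-i$.

The type 2 customer for $(i,j)$ is served exactly if $j_i\leqslant j$ or $j_i'>j$. All of them are thus served exactly if $j_i\leqslant j_i'$ for every $i$. With $S=\sum_ix_{i,j_i}$ and $S'=\sum_ix_{i,j_i'}$, this gives $S\leqslant S'$. The type 3 customers require $S\geqslant\tau$ and $2S'-S\leqslant\tau$. Hence $S=\tau$. Conversely, a subset of sum $\tau$ yields a feasible solution of cost $2r$ with $j_i=j_i'$.

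An approximation scheme run with $\varepsilon=1/(2r+1)$ therefore decides the Subset Sum instance. For $r=M$ the reduction is polynomial, which proves the second assertion. For fixed $r$ and numbers of $O(M)$ bits, we have $|I|\leqslant2^{M/r}M^{O(1)}$. A running time $f(\varepsilon)|I|^{o(1/\varepsilon)}$ would be $O(2^{\eta M})$ for a sufficiently large constant $r$, which proves the first. □

**Remark 3.2.** Replace every path edge $e$ by two parallel edges, one of cost $0$ and length $\Lambda$, the other of cost $1$ and length $\Lambda-u^y(e)$. Attach to $s$ a pendant edge of length $\lambda$, and give this edge and the customer edges cost $0$. A spanning tree has diameter at most $2\lambda$ exactly if all its vertices are within $\lambda$ of $s$. Thus Theorem 3.1 also holds for minimum-cost spanning trees with an exact diameter bound.

### 3.2. Candidate distances

Consider the upgrading model with a rational budget $\mathcal B>0$, and let $1/\varepsilon\geqslant2$ be an integer. We normalize the instance by the simultaneous replacements

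$$c(a)\leftarrow\Big\lfloor\frac{n\,c(a)}{\varepsilon\mathcal B}\Big\rfloor,\quad\mathcal B\leftarrow\frac n\varepsilon,\quad\ell(a)\leftarrow n\ell(a)+1,\quad\varphi_v(x)\leftarrow\varphi_v(\lfloor x/n\rfloor).\tag{1}$$

A plan has fewer than $n$ arcs, so its objective value does not change. A plan within the old budget is within the new one. A plan whose new cost is at most $1+\varepsilon$ times the new budget has old cost at most $1+2\varepsilon$ times the old budget. From now on the data are normalized. In particular, all lengths are positive.

For a node $X$, distinct $u,v\in\partial X$ and $\beta\in\{2^{-j}\mathcal B:0\leqslant j\leqslant2h\}$, define

$$D_X(u,v,\beta)=\min\{\ell(P):P\subseteq X\text{ is a path from $u$ to $v$ with }c(P)\leqslant\beta\}.$$

Since $\mathcal B=n/\varepsilon$, these values and their paths are found in time polynomial in $|I|$ and $1/\varepsilon$, by a shortest path computation on pairs (vertex, cost spent). For each finite value we introduce a *shortcut* from $u$ to $v$, with this length and with cost $\lfloor\beta\rfloor$. We say that the shortcut is *attached* to $X$. An original arc is attached to its leaf.

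**Definition 3.3.** *A labelled plan consists of labels $\pi(v)\in\{0,1,\dots,\infty\}$ for $v\in V$ and a set of chosen arcs and shortcuts, such that:*

*(i) at most $p$ vertices have label $0$, and they lie in $\mathcal V_f$;*

*(ii) every chosen $a$, from $u$ to $v$, satisfies $\pi(u)+\ell(a)\leqslant\pi(v)<\infty$;*

*(iii) every vertex with a finite positive label is entered by a chosen arc or shortcut.*

*Its cost is the total cost of the chosen arcs and shortcuts.*

Every labelled plan can be *unfolded* into a plan $F'$ of no greater cost with $\delta_{F'}\leqslant\pi$. Indeed, following chosen arcs backwards strictly decreases the label. So each $v$ with a finite label is reached from a vertex of label $0$ within length $\pi(v)$. Replace the shortcuts by their paths, and take a shortest path forest from the vertices of label $0$ in the resulting arc set.

We now define the labels that the algorithm will use. Put

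$$k=4bh/\varepsilon.$$

An *allowance function* gives the root the value $\beta(A)=\mathcal B$, and gives each child $X$ of a node $Y$ a value

$$\beta(X)\in\{\beta(Y),\ \beta(Y)/2,\ \beta(Y)/4\}.\tag{2}$$

A *base value* is a finite number of the form

$$z=\sum_X\ \sum_{(u,v)\in M_X}D_X(u,v,\beta(X)).\tag{3}$$

Here $X$ runs over the frontier of a top set with at most $2h+k$ nodes, and $\beta$ is an allowance function. Each $M_X$ is a possibly empty set of ordered pairs of distinct vertices of $\partial X$, no two having the same second vertex.

There are at most $4^j$ top sets with $j$ nodes. For each of them, there are at most $3^{2j}$ ways to choose the allowances down to its frontier, and at most $(b+1)^{b(j+1)}$ ways to choose the sets $M_X$. Hence the set $Z$ of base values is obtained by enumerating

$$2^{O((h+k)\,b\log b)}=|A|^{O(w^2\log w/\varepsilon)}\tag{4}$$

sums. Let $L$ be the total length of all arcs. The *candidate set* $\Pi$ consists of $Z$ and all nonnegative numbers

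$$\big\lfloor\mu(\lfloor z/\mu\rfloor+j)\big\rfloor,\qquad z\in Z,\quad\mu=2^i/n,\quad0\leqslant i\leqslant\log_2L,\quad|j|\leqslant2n^2,\tag{5}$$

where $i$ and $j$ are integers. Thus $|\Pi|\leqslant|I|^{O(w^2\log w/\varepsilon)}$.

### 3.3. Rounding a plan without increasing any distance

Fix a plan $F$ with $c(F)\leqslant\mathcal B$. The constructions in this subsection serve only the analysis.

**Lemma 3.4.** *There is an allowance function with $\beta(X)\geqslant c(F\cap X)$ for every node $X$ and $\sum_X\beta(X)\leqslant4h\mathcal B$.*

*Proof.* Working from the root downwards, choose in (2) the smallest value that is at least $c(F\cap X)$. Then $\beta(X)=\beta(Y)/4$ or $\beta(X)<2c(F\cap X)$. Let $S_j$ be the sum of the allowances on level $j$. The nodes of a level are disjoint and each parent has two children, so $S_{j+1}\leqslant2\mathcal B+S_j/2$. Since $S_0=\mathcal B$, every $S_j$ is at most $4\mathcal B$. □

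Fix this function. A *segment* is a pair $\sigma=(X,P)$, where $X$ is a node and $P$ is a directed path in $F\cap X$ with at least one arc. Both ends of $P$ must lie in $\partial X$, and no other vertex of $P$ may lie there. If $P$ runs from $u$ to $v$, we define

$$\operatorname{price}(\sigma)=\beta(X),\qquad\operatorname{gain}(\sigma)=\ell(P)-D_X(u,v,\beta(X)).$$

The gain is a nonnegative integer, because $c(P)\leqslant\beta(X)$. It is zero if $X$ is a leaf.

A vertex has at most one entering arc in $F$, so a segment of $X$ is determined by its last vertex. Each node therefore has at most $b$ segments, and the total price of all segments is at most

$$4bh\mathcal B=k\varepsilon\mathcal B.\tag{6}$$

For a vertex $v$ of $F$, let $\Sigma(v)$ be the set of segments, of all nodes, whose path is contained in $P_v$. These are exactly the segments whose last vertex lies on $P_v$.

**Lemma 3.5.** *There is a set $\mathcal S$ of segments of total price at most $\varepsilon\mathcal B$ with the following property. For a vertex $v$ of $F$, let $g(v)$ be the largest gain in $\mathcal S\cap\Sigma(v)$, or $0$ if this set is empty. Then fewer than $k$ segments of $\Sigma(v)$ have gain greater than $g(v)$.*

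*Proof.* Order the segments by the depth in $F$ of their last vertices, breaking ties arbitrarily. Color them in this order with $k$ colors, as follows. When a segment ending at $v'$ is reached, let $m_i$ be the largest gain of a segment in $\Sigma(v')$ that already has color $i$, or $0$ if there is none. Give the new segment a color $i$ for which $m_i$ is smallest.

By (6), some color class $\mathcal S$, say of color $i$, has total price at most $\varepsilon\mathcal B$. Fix $v$, and call a segment of $\Sigma(v)$ *large* if its gain exceeds $g(v)$. No large segment has color $i$.

Suppose that two large segments $\sigma$ and $\sigma'$ have the same color $j$, with $\sigma$ colored first. Let $v'$ be the last vertex of $\sigma'$. Both segments end on $P_v$, so the ordering gives $\sigma\in\Sigma(v')\subseteq\Sigma(v)$. When $\sigma'$ was colored, we therefore had

$$m_j\geqslant\operatorname{gain}(\sigma)>g(v)\geqslant m_i.$$

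This contradicts the choice of color $j$. Hence there are at most $k-1$ large segments. □

**Lemma 3.6.** *For every vertex $v$ of $F$, there is a base value $z$ with*

$$z\leqslant\delta_F(v)\leqslant z+(n-1)g(v).$$

*Proof.* For a root take $z=0$. Otherwise, let $\mathcal A$ initially consist of the proper ancestors of the leaves holding the first and the last arc of $P_v$. This is a top set with at most $2h$ nodes.

As long as some frontier node $X$ has a segment in $\Sigma(v)$ of gain greater than $g(v)$, add $X$ to $\mathcal A$. Such a node is not a leaf. Different additions are caused by different segments, so Lemma 3.5 shows that the process stops with $|\mathcal A|\leqslant2h+k$.

Let $W$ be the union of the boundaries of the final frontier nodes. The leaves chosen at the start belong to this frontier, so $W$ contains both ends of $P_v$. Cut $P_v$ at all its vertices in $W$.

A vertex outside $W$ has all its arcs in one frontier node. Thus each resulting subpath lies in a single frontier node $X$. An end of the subpath belongs to $\partial X'$ for some frontier node $X'$. If $X'\neq X$, this vertex is incident with both $X$ and $X'$, so it also belongs to $\partial X$. Each subpath is therefore a segment of a frontier node, and by the stopping rule its gain is at most $g(v)$.

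Let $M_X$ consist of the pairs of ends of the subpaths lying in $X$. Then (3) defines a base value $z$, and $\delta_F(v)-z$ is the sum of at most $n-1$ such gains. □

The next lemma is the central step.

**Lemma 3.7.** *There is a labelled plan of cost at most $(1+\varepsilon)\mathcal B$ such that $\pi(v)\in\Pi$ and $\pi(v)\leqslant\delta_F(v)$ for every vertex $v$ of $F$, and $\pi(v)=\infty$ elsewhere. Its vertices of label $0$ are the roots of $F$. Each chosen arc or shortcut leads from a vertex to one of its descendants in $F$.*

*Proof.* Write $\delta=\delta_F$, and let $t(v)\leqslant n-1$ be the number of arcs of $P_v$. If $g(v)=0$, put $\gamma(v)=0$ and $\rho(v)=\delta(v)$. Otherwise, let $\gamma(v)$ be the largest power of two not exceeding $g(v)$, and put

$$\rho(v)=\mu\big(\lfloor\delta(v)/\mu\rfloor+t(v)+1-n\big),\qquad\mu=\gamma(v)/n.$$

In both cases,

$$\delta(v)-\gamma(v)\leqslant\rho(v)\leqslant\delta(v).\tag{7}$$

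Roots have $\rho=0$. Let $v$ be another vertex of $F$, with entering arc $a$ from $u$. Since $\Sigma(u)\subseteq\Sigma(v)$, we have $\gamma(u)\leqslant\gamma(v)$.

*Case 1: $\gamma(u)=\gamma(v)$.* Choose the arc $a$. If the common value is zero, then $\rho(v)-\rho(u)=\ell(a)$. Otherwise,

$$\rho(v)-\rho(u)=\mu\big(\lfloor\delta(v)/\mu\rfloor-\lfloor\delta(u)/\mu\rfloor+1\big)\geqslant\delta(v)-\delta(u)=\ell(a).$$

*Case 2: $\gamma(u)<\gamma(v)$.* Then $g(u)<g(v)$, so $g(v)$ is the gain of a segment $(X,P)\in\mathcal S$ that ends at $v$. Let $u'$ be its first vertex. Choose the shortcut from $u'$ to $v$ of length $D=D_X(u',v,\beta(X))$. By (7),

$$\rho(u')+D\leqslant\delta(u')+D=\delta(v)-g(v)\leqslant\rho(v).$$

The arcs chosen in Case 1 belong to $F$. The shortcuts chosen in Case 2 come from different segments of $\mathcal S$. The total cost is therefore at most $(1+\varepsilon)\mathcal B$.

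Set $\pi(v)=\lfloor\rho(v)\rfloor$ on $F$. All lengths are positive integers. Hence the inequalities of both cases remain valid for $\pi$, and by induction on depth all non-root vertices have positive labels.

It remains to check that $\pi(v)\in\Pi$. Take $z$ from Lemma 3.6. If $g(v)=0$, then $\pi(v)=z$. Otherwise $g(v)<2\gamma(v)=2n\mu$, and so

$$0\leqslant\lfloor\delta(v)/\mu\rfloor-\lfloor z/\mu\rfloor\leqslant2n(n-1).$$

Thus $\pi(v)$ has the form (5). □

### 3.4. The algorithm

We minimize $\sum_v\varphi_v(\pi(v))$ over all labelled plans with labels in $\Pi\cup\{\infty\}$ and cost at most $(1+\varepsilon)\mathcal B$. This is a dynamic program on the hierarchy. In its description, "arc" includes shortcuts. Without loss of generality, among the arcs attached to any one node at most one chosen arc enters any given vertex.

Call a vertex *inner* for $X$ if it is incident with $X$ and does not lie in $\partial X$. A *state* of $X$ consists of labels on $\partial X$, a set $S\subseteq\partial X$, and nonnegative integers $C\leqslant(1+\varepsilon)\mathcal B$ and $j\leqslant p$. Its value is the minimum of $\sum\varphi_v(\pi(v))$, summed over the inner vertices. The minimum is taken over all labels of the inner vertices and all choices of arcs attached to $X$ or its descendants such that:

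- the chosen arcs satisfy Definition 3.3(ii) and have total cost $C$;
- $S$ is the set of vertices of $\partial X$ entered by a chosen arc;
- every inner vertex with a finite positive label is entered by a chosen arc;
- exactly $j$ inner vertices have label $0$, and they lie in $\mathcal V_f$.

A leaf has no inner vertices, and its states are found by enumerating the choices of its attached arcs.

Let $X$ have children $X'$ and $X''$. Every vertex incident with both children lies in both boundaries. Combine all pairs of states whose labels agree on these vertices with all choices of arcs attached to $X$ that satisfy Definition 3.3(ii). The new inner vertices are those of $(\partial X'\cup\partial X'')\setminus\partial X$. For each of them, check that it is entered if its label is finite and positive, and that it lies in $\mathcal V_f$ if its label is $0$. Then add its term $\varphi_v(\pi(v))$, and update $S$, $C$ and $j$.

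Every partial solution for $X$ splits in this way, and every combination passing the checks is a partial solution for $X$. Since $\partial A=\emptyset$, the best state of the root gives the required minimum. The whole method is as follows.

**Algorithm 1** (solves the upgrading model with an enlarged budget)

**Begin**

**Step 1.** Normalize the instance by (1), and construct the hierarchy.

**Step 2.** Compute all shortcuts.

**Step 3.** Construct the candidate set $\Pi$ by (3) and (5).

**Step 4.** Find a best labelled plan by the dynamic program.

**Step 5.** Unfold this labelled plan and return the result.

**End**

Let $F$ be any plan within the original budget. By Lemma 3.7 and the monotonicity of the $\varphi_v$, the value found in Step 4 is at most $\Phi(F)$. Unfolding increases neither this value nor the cost. In the original units, the returned plan costs at most $1+2\varepsilon$ times the budget.

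For the running time, note that at most $b(2h+1)+1$ arcs attached to a node enter a given vertex. Step 4 therefore takes

$$(|\Pi|+1)^{2b}\,(bh)^{O(b)}\,(|I|/\varepsilon)^{O(1)}=|I|^{O(w^3\log w/\varepsilon)}$$

time. By Lemma 2.2 and (4), the other steps fit within this bound. After rescaling $\varepsilon$, we obtain

**Theorem 3.8.** *Let an upgrading model of treewidth at most $w$, where $w\geqslant2$, a budget $\mathcal B>0$ and $\varepsilon\in(0,1]$ be given. In time $|I|^{O(w^3\log w/\varepsilon)}$ one can find a plan $F'$ with*

$$c(F')\leqslant(1+\varepsilon)\mathcal B\qquad\text{and}\qquad\Phi(F')\leqslant\min\{\Phi(F):c(F)\leqslant\mathcal B\}.$$

Now suppose that an attainable upper bound on $\Phi$ is prescribed. Apply Theorem 3.8 with $\mathcal B=(1+\varepsilon)^i/3$ for $i=0,1,\dots$, up to the first value exceeding the total cost of all arcs. Keep the cheapest returned plan that obeys the bound. If the optimal cost is zero, the first run finds a plan of integer cost less than one. Otherwise, some budget lies between the optimum and $1+\varepsilon$ times the optimum. Rescaling $\varepsilon$ once more and using Lemma 2.1, we get

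**Theorem 3.9.** *In an upgrading model of treewidth at most $w$, where $w\geqslant2$, a plan that obeys a given attainable bound on $\Phi$ and costs at most $1+\varepsilon$ times the minimum can be found in time $|I|^{O(w^3\log w/\varepsilon)}$. In particular, this holds for* $\mathrm{RSCP_{o-b}}$ *under the sum-type Hamming distance, with all distance bounds met exactly.*

## 4. APPROXIMATION SCHEMES FOR FURTHER MODELS

### 4.1. The problem under other cost norms

Let $m=|E|$, and let a reduction $y(e)$ cause the *charge*

$$z(e)=\hat d(e)\,\mathcal H(y(e),0)+d(e)\,y(e),$$

where $\hat d(e)$ and $d(e)$ are nonnegative integers. We consider $\mathcal G(\mathbf y)=\|\mathbf z\|$ for two kinds of norms. The first is the $\ell_q$ norm for a fixed integer $q\geqslant1$. The second is an *ordered norm*

$$\|\mathbf z\|=\sum_{j=1}^m\omega_jz_{(j)},\qquad1=\omega_1\geqslant\dots\geqslant\omega_m\geqslant0,$$

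with rational weights given in the input, where $z_{(j)}$ is the $j$-th largest charge. These costs include the rectilinear, Euclidean and Chebyshev norms and both Hamming distances.

**Theorem 4.1.** *For each of these cost functions,* $\mathrm{RSCP_{o-b}}$ *on networks of treewidth at most $w$, where $w\geqslant2$, can be approximated within $1+\varepsilon$ in time $(|I|/\varepsilon)^{O(w^3\log w/\varepsilon)}$, with all distance bounds met exactly.*

*Proof.* We may assume that $1/\varepsilon$ is an integer. Reduce fully all edges with $\hat d(e)=d(e)=0$, and stop if this is feasible. Otherwise every feasible solution has a charge of at least $1/n$. For if not, every other edge is reduced by less than $1/n$. Cancelling these reductions increases each distance by less than one, and by integrality feasibility is preserved.

Let $\mathbf z^*$ be the charges of an optimal solution. By trying $O(|I|)$ values $2^i/n$, we may assume that we know $M$ with $z^*_{(1)}\leqslant M\leqslant2z^*_{(1)}$. For each edge and each $i=0,\dots,m/\varepsilon$, admit the largest reduction of charge at most $i\varepsilon M/m$, and assign it this nominal charge. Rounding $\mathbf z^*$ upwards to nominal charges gives a feasible solution $\bar{\mathbf z}$ with

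$$\|\bar{\mathbf z}\|\leqslant\|\mathbf z^*\|+\varepsilon M\leqslant(1+2\varepsilon)\|\mathbf z^*\|.$$

It remains to express the norm by additive costs. Lemma 2.1 and Theorem 3.9 then apply after clearing denominators. For the $\ell_q$ norm, give a reduction of nominal charge $z$ the cost $z^q$.

For ordered norms we use the threshold technique of [16, 5]. Let $T_j$ denote the sum of the $j$ largest entries, so that $\|\cdot\|=\sum_j(\omega_j-\omega_{j+1})T_j$ with $\omega_{m+1}=0$. Define $j_0=0$ and $j_{i+1}=\min\{m,\lfloor(1+\varepsilon)(j_i+1)\rfloor\}$. The positive terms form a set $J$ of size $O(\varepsilon^{-1}\log m)$. Rounding an index upwards to $J$ multiplies it by at most $1+\varepsilon$. Doing so for all indices gives a norm

$$\|\cdot\|'=\sum_{j\in J}\alpha_jT_j,\qquad\alpha_j\geqslant0,\qquad\|\cdot\|\leqslant\|\cdot\|'\leqslant(1+\varepsilon)\|\cdot\|.$$

For every $\mathbf z\geqslant0$ and $t_j\geqslant0$,

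$$T_j(\mathbf z)\leqslant jt_j+\sum_e\max\{z(e)-t_j,0\}.\tag{8}$$

Equality holds for $t_j=z_{(j)}$. Hence the right side is at most $(1+\varepsilon)T_j(\mathbf z)$ whenever $z_{(j)}\leqslant t_j\leqslant(1+\varepsilon)z_{(j)}$.

For $\bar{\mathbf z}$, such thresholds can be chosen as a nonincreasing sequence from $0$ and $O(\varepsilon^{-1}\log(m/\varepsilon))$ numbers of the form $(1+\varepsilon)^i\varepsilon M/m$. There are $(m/\varepsilon)^{O(1/\varepsilon)}$ such sequences. For each one, give a reduction of nominal charge $z$ the cost $\sum_{j\in J}\alpha_j\max\{z-t_j,0\}$ and apply Theorem 3.9. Keep the solution of smallest norm.

The remaining term $\sum_j\alpha_jjt_j$ is a nonnegative constant. So by (8), the correct sequence gives a solution of norm at most $(1+\varepsilon)^2\|\bar{\mathbf z}\|'\leqslant(1+\varepsilon)^3(1+2\varepsilon)\|\mathbf z^*\|$. Rescaling $\varepsilon$ completes the proof. □

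### 4.2. Steiner trees of bounded depth or diameter

Let every edge of an undirected graph have a nonnegative integer cost and length, and let at least two terminals be given. We seek a cheapest tree that contains the terminals and has either bounded depth from a given root or diameter at most $\Delta$. Depth and diameter are measured by length. Spanning trees are the case in which all vertices are terminals.

**Theorem 4.2.** *For every fixed treewidth, both problems have polynomial-time approximation schemes that respect the depth or diameter bound exactly.*

*Proof.* For bounded depth, replace every edge by two opposite arcs, define $\Phi$ as in Lemma 2.1 and apply Theorem 3.9. Then delete the branches without terminals.

For bounded diameter, double all lengths and $\Delta$, so that $\Delta/2$ is an integer. An optimal tree has a point within $\Delta/2$ of all its vertices. This point lies on an edge $uv$, at some distance $x^*$ from $u$. Removing $uv$ leaves a plan $F$ with roots $u$ and $v$. Let $R_u$ and $R_v$ be the depths of its two trees, so that

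$$x^*+R_u\leqslant\Delta/2,\qquad\ell(uv)-x^*+R_v\leqslant\Delta/2.$$

Guess the edge $uv$ and a budget with $c(F)\leqslant\mathcal B\leqslant(1+\varepsilon)c(F)$, taking $\mathcal B=1/3$ if $c(F)=0$. Construct $\Pi$.

Apply Lemma 3.7 to $F$. Let $\pi\in\Pi$ be the largest label in the tree of $u$, and put $R=\lfloor\pi/n\rfloor$, so that $R\leqslant R_u$. Replace the chosen shortcuts by their paths. They lead from ancestors to descendants. Hence, in the original lengths, the resulting arc set connects $u$ to every vertex of its tree within $R$, and $v$ to every vertex of its tree within $R_v$.

Put $x=\min\{\ell(uv),\Delta/2-R\}$, so that $x\geqslant x^*$. Add a root $s$, joined to $u$ and $v$ by edges of cost zero and lengths $x$ and $\ell(uv)-x$. The treewidth stays bounded. In a shortest path tree from $s$ over the above arc set and these two edges, all terminals are within $\Delta/2$. This tree has fewer than $n$ old arcs, so by (1) its original cost is at most $(1+2\varepsilon)\mathcal B$. In particular, its cost is zero if $c(F)=0$.

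It therefore suffices to run the bounded-depth scheme for all guesses and all $\pi\in\Pi$ that give $x\geqslant0$. In each returned tree, replace the two edges at $s$ by $uv$, or delete $s$ if it has degree one. The resulting trees have diameter at most $\Delta$, and the cheapest costs at most $1+O(\varepsilon)$ times the optimum. □

## 5. CONCLUSION

We have shown that on networks of fixed treewidth, the objective-bounded reverse selective center problem has a polynomial-time approximation scheme that does not relax the distance bounds. This holds for the sum-type Hamming distance, and for $\ell_q$ norms with fixed integer $q$ and ordered norms of fixed and linear charges. For the sum-type Hamming distance and every fixed treewidth of at least two, the best exponent of the running time is $\Theta(1/\varepsilon)$ under ETH. The candidate distances do not depend on the customers or on the objective. For this reason the method also applies to the other location objectives of the upgrading model, and to trees of bounded depth or diameter.

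Two questions remain open. Our exponent grows as $w^3\log w$, and we do not know its correct dependence on the treewidth. We also do not know whether a polynomial-time scheme exists for every monotone symmetric cost norm.
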